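# The cost of stratum-specific linear adjustments to posterior drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear adjustment model of posterior drift, a classifier trained on $m$ source and $n\le m$ target observations pays $(d_T/n)^{1/2}$ for its $d_T$ transfer parameters. We determine how far this term can be reduced when the target log-odds are smooth and each of about $K$ strata of a known regular grid carries its own adjustment. We assume smoothness $s>d/2$ in dimension $d$, covariate distributions bounded below, a margin exponent at most one, and $K\le m^{d/(2s+d)}$. Under these conditions we find the minimax excess risk up to constants. Above a critical dimension, $K$ adjustments cost no more than one, even when $K\gg n$. Below it, the rate contains a weighted geometric mean of a source error and a target error. The critical dimension is $2+1/s$ for intercepts on disjoint cubes, $4+6/(s-1)$ for affine adjustments on disjoint simplices when $s>1$, and $2q$ for polynomials of degree less than $q$ on overlapping cubes.

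## 1 Introduction

Transfer learning uses a large sample from a source population to improve prediction in a target population where labels are scarce. Under *posterior drift* (Cai and Wei, 2021), the two populations have different regression functions $\eta_P$ and $\eta_Q$. Maity et al. (2021) proposed to relate them by

$$\gamma(\eta_Q(x))=\gamma(\eta_P(x))+\beta^\top T(x),\qquad \beta\in\mathbf R^{d_T},\tag{1}$$

where $\gamma$ is the logit. They estimate $\eta_P$ from $m$ source observations and then fit $\beta$ on $n$ target observations. For an $s$-smooth $\eta_P$ in dimension $d$ and margin exponent $\alpha$, their upper and lower bounds on the excess risk are, up to a logarithm,

$$\Big(m^{-s/(2s+d)}+\sqrt{d_T/n}\Big)^{1+\alpha}.\tag{2}$$

A large source is often assembled from strata, such as age bands crossed with regions, each with its own rule for recruiting cases. Every stratum then needs its own adjustment. This is still an instance of (1), with $d_T$ proportional to the number of strata. However, the smooth function is now $\eta_Q$, while $\eta_P$ may jump between strata. Fitting $K$ such adjustments freely on the target leads to a term $(K/n)^{1/2}$, which is useless once $K\ge n$.

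In this paper we ask how far that term can be improved. The jumps of $\eta_P$ reveal the differences between neighbouring adjustments, so the source can do part of the target's work. The difficulty is that errors in these differences accumulate over long distances. We also treat overlapping strata, which describe many local sources that cover the target only jointly.

We give matching upper and lower bounds for three regular designs (Theorems 1 and 2). They assume $s>d/2$, covariate distributions bounded below, $n\le m$ and $K\le m^{d/(2s+d)}$. The lower bound also needs $\alpha\le1$ and a large enough margin constant. For adjustments of degree less than $q$, the answer depends on an exponent $p$, which equals $2$ for overlapping strata and $(2s+1)/(s-q+1)$ for our two disjoint designs.

- If $d>pq$, the minimax rate is (2) with $d_T=1$.
- If $d<pq$, a further term appears, which can be polynomially larger than both $m^{-s/(2s+d)}$ and $n^{-1/2}$.
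- If $d=pq$, the loss is at most logarithmic, and we identify its power.

Cell-wise transfer was studied for classification by Reeve, Cannings and Samworth (2021), and for regression by Halconruy, Bobbia and Lejamtel (2026). Reeve et al. allow unknown cells and general transfer functions, and the number of cells enters their rate through its ratio to the target sample size. Our more structured model lets the source absorb this cost. Xiang, Zhou and Yang (2026) report a squared error of order $(mn)^{-1/2}$ in a univariate problem where the target function is the integral of the source function. The same geometric mean appears in our overlapping design when $d=q=1$.

Recovering constants from noisy differences on a graph is a classical problem. The optimal variance is an effective resistance, which on a lattice changes behaviour at dimension two (Barooah and Hespanha, 2009). The second-order analogue is the membrane model, with critical dimension four (Kurt, 2009). These quadratic theories explain the threshold $2q$ for overlapping strata. They do not give the answer for disjoint strata. There each difference is a regression discontinuity (Porter, 2003), biases accumulate together with variances, and $p$ exceeds two.

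Section 2 presents the model, the estimator and the bounds. Section 3 works out examples, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Posterior drift for the stratified logistic model

We first fix notation. Let $\sigma=\gamma^{-1}$, let $\lambda$ be Lebesgue measure, and let $\mathcal X=[0,1]^d$. The sample sizes satisfy $2\le n\le m$. Put

$$h_m=m^{-1/(2s+d)},\qquad r_m=h_m^s,\qquad K_m=h_m^{-d},$$

and define $h_n$ and $r_n$ in the same way.

For an integer $N\ge1$, let $\ell=1/N$ and $K=N^d$. Divide $\mathcal X$ into $K$ cubes of side $\ell$. The *cells* $A_j$, $j\in\mathcal J$, are either these cubes or their $d!\,K$ Kuhn simplices (Definition A.1). Stratum $j$ is supported on a set $S_j\supseteq A_j$, and its adjustment is a polynomial of degree less than $q$. We consider three designs.

| Design | Cells | Support $S_j$ | Adjustment | $p$ | $pq$ |
|---|---|---|---|---|---|
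| (D1) | cubes | $A_j$ | intercept, $q=1$ | $\frac{2s+1}{s}$ | $2+\frac1s$ |
| (D2), $s>1$ | simplices | $A_j$ | affine, $q=2$ | $\frac{2s+1}{s-1}$ | $4+\frac6{s-1}$ |
| (O) | cubes | union of the cells touching $A_j$ | any fixed $q\ge1$ | $2$ | $2q$ |

The source sample consists of $m$ independent triples $(j,x,y)\sim\mathbb P$ with $x\in S_j$. The target sample is independent of it and consists of $n$ independent pairs $(x,y)\sim\mathbb Q$. We give the target the index $j=0$, set $S_0=\mathcal X$, and write

$$\eta_j(x)=\mathbb P(y=1\mid j,x)=\sigma(g_j(x)),\qquad \eta_0(x)=\eta_Q(x)=\sigma(g_0(x)).$$

A *family* is a collection $f=(f_j)_{j\in\{0\}\cup\mathcal J}$ of functions $f_j:S_j\to\mathbf R$. Its norm $\|f\|_s$ is the largest Hölder norm of its components (Definition A.2). We call $f$ *compatible* if, for every $j\in\mathcal J$, the difference $f_0-f_j$ is a polynomial of degree less than $q$ on $S_j$.

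Our model is that $g$ is compatible. In (D1) this is (1) with $T$ the vector of stratum indicators, and it includes label shift within each stratum. In (D2) the main effects are also adjusted in each stratum.

We now describe the estimator. Let $M$ be a known bound on $\|g\|_s$, and let $M'=M'(M,s,d)\ge M$ be a resulting bound on $\|\eta\|_s$. Define

$$\mathcal F_1=\{f:\|f\|_s\le M'\},\qquad \mathcal F_2=\{f\text{ compatible}:\|f\|_s\le M\}.$$

Split the data into two parts, each containing half of each sample, up to rounding. For a part with design points $(j_i,x_i)$, let $Vf=(f_{j_i}(x_i))_i$ and

$$w(\mathcal F,j,x)=\arg\min_w\Big\{\sup_{f\in\mathcal F}\big(f_j(x)-w^\top Vf\big)^2+\|w\|_2^2\Big\}.\tag{3}$$

These are the minimax linear weights of Donoho (1994).

On the first part, let $\tilde\eta_j(x)$ be $w(\mathcal F_1,j,x)^\top y$, clipped to $[\sigma(-M),\sigma(M)]$. On the second part, form the working responses

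$$z_i=\gamma(\tilde\pi_i)+\frac{y_i-\tilde\pi_i}{\tilde\pi_i(1-\tilde\pi_i)},\qquad \tilde\pi_i=\tilde\eta_{j_i}(x_i),$$

and classify by

$$\hat g(x)=w(\mathcal F_2,0,x)^\top z,\qquad \hat f(x)=\mathbb I\{\hat g(x)>0\}.\tag{4}$$

### 2.1 Convergence of the excess risk

With $f_*$ the Bayes classifier of the target, the excess risk of a classifier $\hat f$ is

$$\mathcal E_{\mathbb Q}(\hat f)=\int|2\eta_Q-1|\,\mathbb I\{\hat f\ne f_*\}\,d\mathbb Q_X .$$

We study it under three assumptions.

**Assumption 1 (Smoothness and drift).** The family $g$ is compatible and $\|g\|_s\le M$, where $s>d/2$.

The condition $s>d/2$ makes the error of linearizing the logit negligible. It also allows us to work without any smoothness of the covariate distributions.

**Assumption 2 (Coverage).** For a constant $0<\mu\le3^{-d}$, we have $\mathbb Q_X\ge\mu\lambda$ on $\mathcal X$. Moreover, $\mathbb P(\text{stratum }j,\ x\in E)\ge\mu\lambda(E)$ for all $j\in\mathcal J$ and all measurable $E\subseteq S_j$.

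Maity et al. (2021) do not bound $\mathbb Q_X$ from below. We use this bound so that target labels can correct long-range errors anywhere in $\mathcal X$. No upper bounds are imposed, and atoms are allowed.

**Assumption 3 (Margin condition).** For all $t>0$, $\mathbb Q_X(0<|\eta_Q-\tfrac12|\le t)\le C_\alpha t^\alpha$.

Let $\mathcal P$ be the class of pairs $(\mathbb P,\mathbb Q)$ satisfying Assumptions 1–3. Constants $c,C$ may depend on $d,s,q,M,\mu,\alpha,C_\alpha$, but never on $m$, $n$ or $K$.

The rate is built from the quantities

$$\tau=\sqrt{K/n},\qquad \rho_0=\ell^s\,(m\ell^{2s+d})^{-1/p},\qquad \rho=\min(\rho_0,\tau).$$

Here $\tau$ is the accuracy with which the target measures one adjustment. The quantity $\rho_0$ is the accuracy with which the source measures the difference of two neighbouring adjustments. With $\theta=d/(d+2q-2d/p)$, set

$$\Delta=\begin{cases}\rho^{\theta}\,\tau^{1-\theta},& d<pq,\\[2pt] \rho\,\big(1+\log\min(K,\tau/\rho)\big)^{1-1/p},& d=pq,\\[2pt] \rho,& d>pq,\end{cases}\qquad\quad \varepsilon=\min\big\{r_n,\ r_m+n^{-1/2}+\Delta\big\}.\tag{5}$$

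**Theorem 1 (Upper bound).** *In each of the three designs, if $K\le K_m$ and $\alpha>0$, the classifier (4) satisfies*

$$\sup_{(\mathbb P,\mathbb Q)\in\mathcal P}\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le C\varepsilon^{1+\alpha}.$$

The proof is in Appendix B.1. Its main step concerns a compatible perturbation that the data cannot detect. We show that the differences between its neighbouring adjustments have $p$-norm at most $C\rho$. A Sobolev inequality of order $q$ and exponent $p$ then limits how far these differences can add up, which is why $d$ is compared with $pq$.

The next theorem shows that no classifier does better. The infimum is over all classifiers based on the two samples.

**Theorem 2 (Lower bound).** *Let $0<\alpha\le1$, and let $C_\alpha$ exceed a constant depending only on $d,s,q,M,\mu,\alpha$. In each of the three designs, if $K\le K_m$, then*

$$\inf_{\hat f}\sup_{(\mathbb P,\mathbb Q)\in\mathcal P}\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\ge c\,\varepsilon^{1+\alpha}.$$

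The proof is in Appendix B.2.

**Remark 1.** For disjoint strata, the hardest perturbations of $g_0$ are staircases or polyhedral tents with rounded edges. The adjustments absorb them completely, except in thin layers around the cell boundaries. A mismatch of size $J$ between two cells can be rounded off in a layer of width $h$, where $J(h/\ell)^{q-1}=h^s$. This costs a Kullback–Leibler divergence of order

$$m\ell^{d-1}h^{2s+1}=(J/\rho_0)^p.$$

Since $p>2$, many small steps are cheaper than a quadratic calculation would predict.

**Remark 2.** The restriction $\alpha\le1$ is natural under Assumption 2. If $s\ge1$ and $\eta_Q$ takes values on both sides of $1/2$, then $\{0<|\eta_Q-\frac12|\le t\}$ has volume at least a multiple of $t$ for small $t$.

**Remark 3.** We have $\rho_0=r_m(\ell/h_m)^{s-(2s+d)/p}$. The product $sp$ equals $2s$, $2s+1$ and $2s+1+p$ in (O), (D1) and (D2) respectively. If $d\ge pq$, each of these is at most $2s+d$, so $\rho\le r_m$ whenever $K\le K_m$. In particular,

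$$\varepsilon\asymp r_m+n^{-1/2}\qquad\text{if } d>pq\text{ and }K\le K_m.\tag{6}$$

The range of $K$ in (6) cannot be extended in general.

**Proposition 3.** *Let $\alpha$ and $C_\alpha$ be as in Theorem 2, and let $K\ge K_m$. In every dimension and each of the three designs, the minimax excess risk is at least*

$$c\,\min\Big\{r_n,\ r_m\,(K/K_m)^{\frac{2qs}{d(2s+d)}}\Big\}^{1+\alpha}.$$

Thus, when $m^{2s/(2s+d)}\le n=o(m)$, the rate (6) is lost as soon as $K/K_m\to\infty$.

## 3 Examples

**Two covariates.** Take $d=s=2$, $K=m^{1/3}$ and $n=m^{2/3}$. The table compares the minimax rates with three benchmarks, from slowest to fastest. The corresponding excess risk is the entry raised to the power $1+\alpha$.

| Setting | Rate |
|---|---|
| Benchmark: the term $(d_T/n)^{1/2}$ in (2) | $m^{-1/6}$ |
| Benchmark: target data only | $m^{-2/9}$ |
| Affine adjustments, disjoint strata | $m^{-3/13}$ |
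| Affine adjustments, overlapping strata | $m^{-1/4}$ |
| Intercepts, disjoint strata | $m^{-11/36}$ |
| Intercepts, overlapping strata | $m^{-1/3}\sqrt{\log m}$ |
| Benchmark: one global adjustment | $m^{-1/3}$ |

**More strata than target labels.** In (D1) with $d\ge3$, the condition $s>d/2$ gives $pq<3$, so (6) applies. This remains true when $n=o(K)$, in which case almost all strata contain no target observation.

**A threshold in smoothness.** In (D2) with $d=5$, take $K=K_m$ and $n\asymp m^{2s/(2s+d)}$. Then $\varepsilon/r_m$ grows polynomially in $m$ for $5/2<s<7$. It is of order $(\log m)^{3/5}$ for $s=7$, and it is bounded for $s>7$.

## 4 Future work

**Low smoothness.** The proof of Theorem 1 needs $s>d/2$. For rougher functions, the biases caused by the logit and by irregular covariate densities might also accumulate across strata. We do not know the rate in that case.

**Affine adjustments on disjoint cubes.** The proof of Theorem 1 applies to this design with the exponent $p$ of (D2). The lower bound construction does not apply for $d\ge2$, because a continuous function that is affine on every cube must be additive. The shape of the strata may therefore affect the exponent.

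**Adaptation and computation.** The estimator uses $s$, $M$ and the strata. Its weights solve the convex problem (3), whose computational cost we have not studied.

## Appendix A: Technical definitions

**Definition A.1 (Kuhn simplices).** The Kuhn simplices of mesh $v$ are the closed pieces into which $\mathbf R^d$ is cut by the hyperplanes $x_i\in v\mathbf Z$ and $x_i-x_{i'}\in v\mathbf Z$, $i\ne i'$. They form a triangulation that is invariant under $v\mathbf Z^d$ and has $d!$ simplices in each grid cube. Dividing $v$ by an integer refines it.

**Definition A.2 (Hölder norm).** Let $k=\lceil s\rceil-1$, and let $\nabla^if$ be the array of derivatives of order $i$. For a convex set $S$,

$$\|f\|_{s,S}=\max_{i\le k}\sup_S|\nabla^if|+\sup_{x\ne x'\in S}\frac{|\nabla^kf(x)-\nabla^kf(x')|}{|x-x'|^{s-k}}.$$

We use the following standard facts.

**(F1)** At points of $S$ within distance $h$ of $x$, the function $f$ differs from its degree-$k$ Taylor polynomial at $x$ by at most $C\|f\|_{s,S}h^s$.

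**(F2)** Suppose that $E$ contains a ball of radius $ch$ and lies in a ball $B$ of radius $Ch$. Every polynomial $P$ of bounded degree satisfies $h^i\sup_B|\nabla^iP|\le Ch^{-d/2}\|P\|_{L^2(E)}$. This is the equivalence of norms in finite dimension, after scaling.

**(F3)** If $|\nabla^if|\le Ch^{s-i}$ on a convex set for $i=k,k+1$, then the Hölder quotient in Definition A.2 is bounded. Indeed, its numerator is at most $C\min(h^{s-k},h^{s-k-1}|x-x'|)$.

**(F4)** For a cube $U$, a function $u\in C^q(U)$ and a point $x\in U$,

$$|u(x)|\le\frac C{\lambda(U)}\int_U|u|+C\int_U|\nabla^qu(x')|\,|x-x'|^{q-d}\,dx'.$$

This is Sobolev's representation by an averaged Taylor polynomial (Brenner and Scott, 2008, Sections 4.1–4.2).

**(F5)** For a finite measure $\nu$ on $\mathbf R$ and $b>0$, the set of $t_0$ with $\sup_{t>0}\nu([t_0-t,t_0+t])/t>b$ has length at most $C\nu(\mathbf R)/b$. This is the Hardy–Littlewood maximal inequality.

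## Appendix B: Proofs

Both bounds are expressed through the energy of a family,

$$I(f)=n\int_{\mathcal X}f_0^2+I_P(f),\qquad I_P(f)=m\sum_{j\in\mathcal J}\int_{S_j}f_j^2 .$$

The condition $K\le K_m$ is equivalent to $\ell\ge h_m$ and to $m\ell^{2s+d}\ge1$. It implies $\rho\le\rho_0\le\ell^s$.

### B.1 Upper bound

**Proof of Theorem 1.** We use Lemmas B.1–B.5 below. Since $\varepsilon\ge n^{-1/2}$, events of probability $O(n^{-(1+\alpha)/2})$ may be discarded. We may therefore assume that the conclusion of Lemma B.2 holds for both parts of the data.

*The first part.* Apply Lemma B.1 with $h=h_m$, followed by Lemma B.2. This gives

$$|f_j(x)|\le Cr_m(1+\|Vf\|_2),\qquad f\in\mathcal F_1,\ j\in\mathcal J.$$

For $j=0$ the same bound holds with $r_n$. By Lemma B.3 and Hoeffding's inequality, conditionally on the design,

$$\Pr\big(|\tilde\eta_j(x)-\eta_j(x)|>Cr_m(1+t)\big)\le2e^{-t^2},$$

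again with $r_n$ when $j=0$. Take a union bound over the design points of the second part. Outside a negligible event, the error is at most $Cr_m\sqrt{\log m}$ at all its source points and at most $Cr_n\sqrt{\log n}$ at all its target points.

*The second part.* Condition on the first part and on the design of the second. Taylor's formula for $\gamma$ gives

$$z=Vg+e+\xi,\qquad |e_i|\le C\big(\tilde\pi_i-\eta_{j_i}(x_i)\big)^2,$$

where the $\xi_i$ are independent, centred and bounded by a constant. Because $s>d/2$,

$$\|e\|_2^2\le Cmr_m^4\log^2m+Cnr_n^4\log^2n\le C.$$

For $f\in\mathcal F_2$, apply Lemma B.5 to $f/(1+I(f)^{1/2})$ and then use Lemma B.2. This yields $|f_0(x)|\le C\varepsilon(1+\|Vf\|_2)$. By Lemma B.3, the weights in (4) satisfy

$$|w^\top Vg-g_0(x)|+|w^\top e|+\|w\|_2\le C\varepsilon .$$

Hoeffding's inequality now gives, for every $x\in\mathcal X$ and $t>0$,

$$\Pr\big(|\hat g(x)-g_0(x)|\ge t\big)\le Ce^{-ct^2/\varepsilon^2}.$$

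*The excess risk.* We finish as in Audibert and Tsybakov (2007). Put $\zeta=|\eta_Q-\frac12|$. A mistake at $x$ forces $|\hat g(x)-g_0(x)|\ge|g_0(x)|\ge4\zeta(x)$. Splitting $\mathcal X$ into the sets $\{i\varepsilon<\zeta\le(i+1)\varepsilon\}$ and using Assumption 3, we bound the conditional expected excess risk by

$$C\int\zeta e^{-c\zeta^2/\varepsilon^2}d\mathbb Q_X\le C\sum_{i\ge0}\big((i+1)\varepsilon\big)^{1+\alpha}e^{-ci^2}\le C\varepsilon^{1+\alpha}.\qquad\square$$

**Lemma B.1.** *Let $f\in\mathcal F_1$ and $x\in S_j$. Let $0<h\le\ell$ if $j\in\mathcal J$, and $0<h\le1$ if $j=0$. Then*

$$|f_j(x)|\le C\big(h^s+h^{-d/2}\|f_j\|_{L^2(S_j)}\big).$$

*Proof.* Shrink the convex set $S_j$ towards $x$ by the factor $h/\ell$, or by $h$ if $j=0$. The resulting set $E\subseteq S_j$ has diameter at most $Ch$ and contains a ball of radius $ch$. Apply (F2) on $E$ to the Taylor polynomial of $f_j$ at $x$, and then apply (F1). $\square$

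**Lemma B.2.** *For either part of the data, with probability at least $1-Cn^{-(1+\alpha)/2}$, the design satisfies*

$$I(f)\le C(1+\|Vf\|_2^2)\qquad\text{for all }f\in\mathcal F_1.$$

*Proof.* Let $v=\ell/\lceil\ell m^{1/(2s)}\rceil$. Since $\ell\ge h_m\ge m^{-1/(2s)}$, we have $v\asymp m^{-1/(2s)}$. Cut each $S_j$, $j\in\mathcal J$, into Kuhn simplices $\Gamma$ of mesh $v$. Cut these further into simplices of mesh $v/D$, where $D$ is a large constant integer.

By Assumption 2 and Chernoff's bound, the interior of every finer simplex in every $S_j$ contains at least $cmv^d$ points of stratum $j$. The exceptional probability is at most $Cm\exp(-cm^{1-d/(2s)})$.

On $\Gamma$, write $f_j=P+O(v^s)$ by (F1). By (F2), $|\nabla P|\le Cv^{-1}\sup_\Gamma|P|$ on $\Gamma$. For $D$ large, it follows that $|P|\ge\frac12\sup_\Gamma|P|$ throughout one of the finer simplices. Each point $x_i$ of stratum $j$ in that simplex satisfies

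$$\sup_\Gamma|f_j|\le2|f_j(x_i)|+Cv^s.$$

Squaring and averaging over these points gives

$$m\int_\Gamma f_j^2\le C\sum_{i:\ j_i=j,\ x_i\in\operatorname{int}\Gamma}f_j(x_i)^2+Cmv^{d+2s}.$$

There are $O(v^{-d})$ pairs $(j,\Gamma)$, and $mv^{2s}\le1$. Summing over them bounds $I_P(f)$. The target term is treated in the same way with $v=1/\lceil n^{1/(2s)}\rceil$. $\square$

The next lemma is the duality argument behind Donoho (1994).

**Lemma B.3.** *Let $\mathcal F$ be $\mathcal F_1$ or $\mathcal F_2$. If $|f_j(x)|\le r(1+\|Vf\|_2)$ for all $f\in\mathcal F$, then the minimum in (3) is at most $2r^2$.*

*Proof.* The set $\{(f_j(x),Vf):f\in\mathcal F\}$ is a bounded, convex and symmetric subset of a Euclidean space. The minimax theorem, applied to its closure, gives

$$\min_{\|w\|_2\le r}\ \sup_{f\in\mathcal F}\big(f_j(x)-w^\top Vf\big)=\sup_{f\in\mathcal F}\big(f_j(x)-r\|Vf\|_2\big)\le r .$$

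By symmetry, the minimizing $w$ also satisfies $\sup_f|f_j(x)-w^\top Vf|\le r$. $\square$

The objective in (3) is strongly convex in $w$ and continuous in $x$ and the design points. The weights are therefore unique and measurable.

For a compatible $f$, let $b_j$ be the polynomial equal to $f_0-f_j$ on $S_j$. Write $j\sim j'$ when $A_j$ and $A_{j'}$ share a facet, and put

$$J_{jj'}=\sup_{A_j\cup A_{j'}}|b_j-b_{j'}|.$$

**Lemma B.4.** *If $f\in\mathcal F_2$ and $I(f)\le1$, then $\sum_{j\sim j'}J_{jj'}^p\le C\rho^p$.*

*Proof.* By (F2),

$$\sum_{j\sim j'}J_{jj'}^2\le CK\sum_j\int_{A_j}b_j^2\le CK(n^{-1}+m^{-1})\le C\tau^2.$$

Since $p\ge2$, this proves the claim with $\tau$ in place of $\rho$. To prove it with $\rho_0$, it suffices to show that for each pair $j\sim j'$,

$$J_{jj'}^p\le C\rho_0^p\,me,\qquad\text{where } e=\int_{S_j}f_j^2+\int_{S_{j'}}f_{j'}^2\le\frac1m.\tag{7}$$

In design (O), we have $b_j-b_{j'}=f_{j'}-f_j$ on $A_j$. Thus (F2) gives $J_{jj'}^2\le C\ell^{-d}e$, which is (7).

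In (D1) and (D2), let $\mathbf n$ be the unit normal to the common facet, pointing into $A_{j'}$. The facet contains a $(d-1)$-dimensional disc $F$ of radius $c\ell$ such that the cylinder

$$\{x+t\mathbf n:x\in F,\ |t|\le c\ell\}$$

has one half in each cell. When $d=1$, the disc is a point.

Fix $x\in F$ and $0<h\le c\ell$, and regard all functions as functions of $t$ along $x+t\mathbf n$. Let $P$ be the Taylor polynomial of $f_0$ at $t=0$. On $[-h,0]$ we have $P-b_j=f_j+O(h^s)$. The univariate case of (F2) gives

$$\sup_{|t|\le h}|P-b_j|^2\le C\Big(h^{2s}+\frac1h\int_{-h}^0f_j^2\,dt\Big).$$

The same bound holds for $j'$, with the integral taken over $[0,h]$. Together they bound $b_j-b_{j'}$ on $[-h,h]$.

This difference has degree at most $q-1$. Its supremum on $[-c\ell,c\ell]$ is therefore at most $C(\ell/h)^{q-1}$ times its supremum on $[-h,h]$. Averaging over $x\in F$ and applying (F2) to the cylinder, we obtain

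$$J_{jj'}^2\le C(\ell/h)^{2q-2}\Big(h^{2s}+\frac e{h\ell^{d-1}}\Big).$$

Choose $h=c\ell\,(e/\ell^{2s+d})^{1/(2s+1)}$. This is allowed because $e\le1/m\le\ell^{2s+d}$. If $e=0$, let $h\to0$ instead. Then

$$J_{jj'}\le C\ell^s(h/\ell)^{s-q+1}\le C\ell^s\big(e/\ell^{2s+d}\big)^{1/p},$$

which is (7). $\square$

**Lemma B.5.** *If $f\in\mathcal F_2$ and $I(f)\le1$, then $\sup_{\mathcal X}|f_0|\le C\varepsilon$.*

*Proof.* Lemma B.1 gives $|f_0|\le Cr_n$, and $|f_j|\le Cr_m$ for $j\in\mathcal J$. It remains to prove that $|f_0|\le C(r_m+n^{-1/2}+\Delta)$.

Take a smooth partition of unity $(\chi_j)_{j\in\mathcal J}$ on $\mathcal X$ such that $\chi_j$ vanishes at distance more than $\ell$ from $A_j$ and $|\nabla^i\chi_j|\le C\ell^{-i}$ for $i\le q$. Put $u=\sum_j\chi_jb_j$.

Two cells at distance at most $\ell$ are joined by a chain of boundedly many cells, each sharing a facet with the next. Let $J_j$ be the sum of $J_{j'j''}$ over all adjacent pairs within distance $C\ell$ of $A_j$, with $C$ large enough to include these chains. By Lemma B.4, $\sum_jJ_j^p\le C\rho^p$.

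We have $u-b_j=\sum_{j'}\chi_{j'}(b_{j'}-b_j)$ and $\nabla^qb_j=0$. Leibniz's rule and (F2) give

$$|u-b_j|+\ell^q|\nabla^qu|\le CJ_j\quad\text{on }A_j.\tag{8}$$

In particular, $|u-f_0|\le C(r_m+\rho)$ on $\mathcal X$.

Fix $x\in\mathcal X$ and an integer $1\le R\le N$. Let $U\subseteq\mathcal X$ be a cube of side $R\ell$ that contains $x$ and is a union of cells. By the Cauchy–Schwarz inequality, the mean of $|f_0|$ over $U$ is at most

$$(n\lambda(U))^{-1/2}=\tau R^{-d/2}.$$

Let $p'=p/(p-1)$. By (8) and Hölder's inequality, the last integral in (F4) is at most

$$C\sum_{A_j\subseteq U}J_j\Big(1+\frac{\operatorname{dist}(x,A_j)}\ell\Big)^{q-d}\le C\rho\Big(\sum_{i=1}^Ri^{\,d-1+(q-d)p'}\Big)^{1/p'}.$$

The exponent of $i$ equals $p'(q-d/p)-1$. Consequently,

$$|f_0(x)|\le C\big(r_m+\tau R^{-d/2}+\rho\,G(R)\big),\qquad G(R)=\begin{cases}R^{q-d/p},&d<pq,\\(1+\log R)^{1-1/p},&d=pq,\\1,&d>pq.\end{cases}$$

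Note that $\tau N^{-d/2}=n^{-1/2}$. If $d>pq$, take $R=N$. If $d=pq$, take $R=\min\{N,\lceil(\tau/\rho)^{2/d}\rceil\}$. If $d<pq$, the number $R_*=(\tau/\rho)^{2\theta/d}\ge1$ satisfies

$$\tau R_*^{-d/2}=\rho R_*^{q-d/p}=\Delta,\tag{9}$$

and we take $R=\min\{N,\lceil R_*\rceil\}$. In each case $\tau R^{-d/2}+\rho G(R)\le C(n^{-1/2}+\Delta)$. $\square$

### B.2 Lower bound

We call a height $a>0$ *admissible* if there is a width $0<W\le C$ with

$$a\le CW^s,\qquad nW^da^2\le C,$$

and if for every $z\in3W\mathbf Z^d\cap\mathcal X$ there is a compatible family $\delta^z$ such that:

- all components of $\delta^z$ vanish outside $z+[-W,W]^d$;
- $\delta_0^z(z)=\sup|\delta_0^z|=a$;
- $\|\delta^z\|_s\le C$ and $I_P(\delta^z)\le C$.

Lemma B.6 below shows that an admissible height gives the lower bound $ca^{1+\alpha}$. Lemma B.7 supplies the main perturbations. They are built around the origin on the infinite grid, then translated by points of $\ell\mathbf Z^d$ and restricted to $\mathcal X$.

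Throughout, $\varphi:\mathbf R^d\to[0,1]$ is a fixed smooth function with $\varphi=1$ for $|x|_\infty\le5$ and $\varphi=0$ for $|x|_\infty\ge6$.

**Proof of Theorem 2.** It suffices to obtain the lower bound with each of $r_m$, $n^{-1/2}$ and $\min(\Delta,r_n)$ in place of $\varepsilon$.

*Non-parametric part.* Let every component of $\delta^z$ equal $r_m\varphi((\cdot-z)/h_m)$, and take $W=6h_m$. Since $n\le m$ and $mh_m^{2s+d}=1$, the height $r_m$ is admissible.

*Parametric part.* Take $W=1$, so that $z=0$ is the only centre. Let $\delta_0\equiv n^{-1/2}$ on $\mathcal X$ and $\delta_j\equiv0$ for $j\in\mathcal J$. Thus $n^{-1/2}$ is admissible.

*Stratification part, $d>pq$.* Here $\Delta\le r_m$ by Remark 3, so nothing more is needed.

*Stratification part, $d<pq$.* We may assume that $\Delta\ge n^{-1/2}$. Then $R_*\le N$ by (9). Set

$$R=\lceil\max(R_*,h_n/\ell)\rceil\le N,\qquad L=R\ell,\qquad a=\tau R^{-d/2}=(nL^d)^{-1/2}.$$

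Since $L\ge h_n$, we have $a\le L^s$. Since $R\ge R_*$, equation (9) gives

$$a\le\rho R^{q-d/p}\le\ell^sR^q.$$

Lemma B.7(b) therefore provides a family with $I_P\le C$, and $a$ is admissible with $W=9L$. Finally, $R\le2\max(R_*,h_n/\ell)$ gives $a\ge2^{-d/2}\min(\Delta,r_n)$.

*Stratification part, $d=pq$.* We add perturbations at many scales, as in the classical logarithmic test functions for the critical Sobolev embedding. Put

$$\Xi=\min(K,\tau/\rho),\qquad \Lambda=1+\Big\lfloor\frac{\log\Xi}{d\log8}\Big\rfloor .$$

For $i=0,\dots,\Lambda-1$, apply Lemma B.7(b) with $R=8^i\le N$ and height $\rho\Lambda^{-1/p}$. Its conditions hold because this height is at most $\ell^s$. Let $\delta$ be the sum of these $\Lambda$ families, and let $L=8^{\Lambda-1}\ell$. The height of $\delta$ is

$$a=\rho\Lambda^{1-1/p}\asymp\Delta.$$

The shells $\{2\cdot8^i\ell\le|x|_\infty\le9\cdot8^i\ell\}$ are disjoint. Hence the source energies add, and $I_P(\delta)\le C\Lambda\cdot\Lambda^{-1}=C$. Moreover,

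$$a\le\ell^s\Lambda\le CL^s,\qquad nL^da^2\le(\rho/\tau)^2\,8^{d(\Lambda-1)}\Lambda^2\le\Lambda^2/\Xi\le C .$$

The source components of the summands are supported in the disjoint shells. So are the derivatives of positive order of their target components. Since $s>d/2=pq/2\ge1$, we have $k\ge1$. At most two summands therefore contribute to any Hölder quotient, and $\|\delta\|_s\le C$. Thus $a$ is admissible with $W=9L$. $\square$

**Proof of Proposition 3.** Now $\ell\le h_m$. Put

$$t=\min\{(h_m/\ell)^{2q},\,m/n\}^{1/(2s+d)}\ge1,\qquad R=\lceil th_m/\ell\rceil,\qquad L=R\ell,\qquad a=L^s.$$

We have $th_m\le h_n\le1$, so $R\le N$. Also $th_m\le L\le2th_m$. Lemma B.7(a) gives a family with

$$I_P\le CmL^{2s+d}R^{-2q}\le Ct^{2s+d}(\ell/h_m)^{2q}\le C.$$

In addition, $nL^da^2\le C(n/m)t^{2s+d}\le C$. Hence $a\ge t^sr_m$ is admissible. Since $h_m/\ell=(K/K_m)^{1/d}$, Lemma B.6 gives the claim. $\square$

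**Lemma B.6.** *Let $\alpha$ and $C_\alpha$ be as in Theorem 2, and let $K$ be arbitrary. If $a$ is admissible, then the minimax excess risk is at least $ca^{1+\alpha}$.*

*Proof.* We use Assouad's method, following Audibert and Tsybakov (2007). After multiplying all perturbations by a constant, we may assume that $a\le1$.

*A baseline function.* Define $b$ and $\psi$ as follows.

- If $\alpha s\ge1$, let $b=0$ and $\psi(x)=x_1$.
- If $\alpha s<1$, let $b=a^\alpha$ and $\psi(x)=(x_1-b)_+^{1/\alpha}$.

In both cases $\|\psi\|_{s,\mathcal X}\le C$, and

$$\lambda\{x\in\mathcal X:\psi(x)\le t\}\le2t^\alpha\qquad\text{for }t\ge a.\tag{10}$$

Let $Z$ be the set of centres $z\in3W\mathbf Z^d\cap\mathcal X$ with $z_1\le b$. Then $\psi=0$ on $Z$, and

$$|Z|\ge c\max(1,b/W)\,W^{1-d}\ge ca^\alpha W^{-d}.\tag{11}$$

When $\alpha s\ge1$, the last step uses $a^\alpha\le CW^{\alpha s}\le CW$.

*A level with small neighbourhoods.* Put $H=\sum_{z\in Z}\delta_0^z$. Restrict $\lambda$ to $\{x\in\mathcal X:\psi(x)\le3a\}$, and let $\nu$ be the sum of the images of this measure under $\psi+H$ and $\psi-H$. By (10), $\nu(\mathbf R)\le Ca^\alpha$. By (F5), there is a $t_0\in[a/4,a/2]$ such that

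$$\nu([t_0-t,t_0+t])\le Ca^{\alpha-1}t\qquad\text{for all }t>0.\tag{12}$$

*The hypotheses.* For $\omega\in\{-1,1\}^Z$ and a small constant $\kappa\le1/2$, define

$$g_j^\omega=\kappa\Big(\psi-t_0+\sum_{z\in Z}\omega_z\delta_j^z\Big),\qquad \mathbb Q_X=(1-\kappa a^\alpha)\lambda|_{\mathcal X}+\kappa a^\alpha\operatorname{Unif}(Z).$$

In the source, let $(j,x)$ be uniform on the disjoint union of the sets $S_j$, $j\in\mathcal J$. Its density lies between $3^{-d}$ and $1$, so Assumption 2 holds. The families $g^\omega$ are compatible. Because the $\delta^z$ have disjoint supports, $\|g^\omega\|_s\le C\kappa\le M$ for small $\kappa$.

*The margin condition.* Write $G=g_0^\omega/\kappa$. At every point, $G+t_0$ equals either $\psi+H$ or $\psi-H$.

If $t\le a$, then $|G|\le t$ implies $\psi\le3a$. Hence (12) gives

$$\lambda(|G|\le t)\le Ca^{\alpha-1}t\le Ct^\alpha.$$

If $t>a$, then $|G|\le t$ implies $\psi\le3t$, and (10) gives the same bound.

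At an atom $z$ we have $G(z)=\omega_za-t_0$, so $|G(z)|\ge a/2$. The atoms have total mass $\kappa a^\alpha$. Therefore $\mathbb Q_X(|G|\le t)\le Ct^\alpha$ for all $t>0$. Since $|\eta_Q-\frac12|\ge c\kappa|G|$, Assumption 3 holds once $C_\alpha$ is large enough.

*Testing.* Two Bernoulli laws with logits $u$ and $u'$ have Kullback–Leibler divergence at most $(u-u')^2/8$. Suppose that $\omega$ and $\omega'$ differ only at $z$. By admissibility and (11), the divergence between the two laws of the full data is at most

$$C\kappa^2\Big(I_P(\delta^z)+nW^da^2+\frac{na^{2+\alpha}}{|Z|}\Big)\le C\kappa^2\le\frac12$$

for small $\kappa$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The Bayes label at $z$ is $\mathbb I\{\omega_z=1\}$. Under the uniform prior on $\omega$, every classifier therefore errs at $z$ with probability at least $1/4$. Each such error adds at least $ca\cdot a^\alpha/|Z|$ to the excess risk. Summing over $z\in Z$ completes the proof. $\square$

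In the last lemma the cells tile all of $\mathbf R^d$, the target component is defined on $\mathbf R^d$, and $I_P$ sums over all cells.

**Lemma B.7.** *Let $1\le R\le N$ be an integer, let $L=R\ell$, and let $0<a\le L^s$. There is a compatible family $\delta$ with $\|\delta\|_s\le C$ such that:*

- *$0\le\delta_0\le a$, with $\delta_0=a$ for $|x|_\infty\le2L$ and $\delta_0=0$ for $|x|_\infty\ge9L$;*
- *every source component vanishes outside the shell $\{2L\le|x|_\infty\le9L\}$.*

*It can be chosen to satisfy either of the following bounds.*

*(a) $I_P(\delta)\le CmL^da^2R^{-2q}$.*

*(b) $I_P(\delta)\le C(a/\rho_0)^pR^{d-pq}$, provided that also $a\le\ell^sR^q$.*

*Proof.* Let $F=a\varphi(\cdot/L)$. Then $|\nabla^iF|\le CaL^{-i}$ for every fixed $i$, and $\|F\|_{s,\mathbf R^d}\le C$ by (F3).

(a) Let $\delta_0=F$ and $\delta_j=F-b_j$, where $b_j$ is the Taylor polynomial of $F$ of degree $q-1$ at an interior point of $S_j$. If $S_j$ does not meet $\{5L<|x|_\infty<6L\}$, then $F$ is constant on $S_j$ and $\delta_j=0$. Each $S_j$ has diameter at most $3\ell\le3L$ in the maximum norm, which gives the claim about supports.

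On $S_j$ we have $|\nabla^i\delta_j|\le CaL^{-i}$ for $i\le k+1$, so (F3) bounds the norm. Taylor's theorem gives $|\delta_j|\le CaR^{-q}$, and the energy bound follows.

(b) In design (O) we have $p=2$ and $\rho_0^2=1/(m\ell^d)$, so (b) is the same as (a). Consider (D1) and (D2).

*Construction.* We first replace $F$ by a piecewise polynomial $B$.

- In (D1), on each cube, $B$ equals the value of $F$ at the centre.
- In (D2), $B$ is the continuous piecewise affine function that agrees with $F$ at the vertices of the simplices.

Let $b_j$ be the polynomial that equals $B$ on the interior of $A_j$. Define

$$J=aR^{-q}\le\ell^s,\qquad h=\ell\,(J/\ell^s)^{1/(s-q+1)}\le\ell,$$

so that $J(h/\ell)^{q-1}=h^s$.

Since $|\nabla^qF|\le CJ\ell^{-q}$, for every $x$ and almost every $x'$ with $|x-x'|\le C\ell$ we have

$$|\nabla^{q-1}B(x')-\nabla^{q-1}F(x)|\le CJ\ell^{1-q}=Ch^{s-q+1}.\tag{13}$$

In (D2) this holds because each partial derivative of $B$ is a difference quotient of $F$ along an edge of length $\ell$. It follows that

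$$|B-b_j|\le Ch^s\qquad\text{almost everywhere within distance }h\text{ of }A_j.\tag{14}$$

In (D1), (14) is immediate from (13). In (D2), the function $B-b_j$ is continuous, vanishes on $A_j$, and has gradient at most $Ch^{s-1}$ within distance $h$ of $A_j$.

Let $\phi$ be a smooth, even probability density supported in the unit ball, and let $\phi_h=h^{-d}\phi(\cdot/h)$. Set

$$\delta_0=B*\phi_h,\qquad\delta_j=\delta_0-b_j\ \text{ on }A_j.$$

This family is compatible. We have $0\le B\le a$, with $B=a$ for $|x|_\infty<4L$ and $B=0$ for $|x|_\infty>7L$. As $h\le\ell\le L$, the claims about values and supports follow.

*Energy.* Convolution with $\phi_h$ preserves affine functions, so $\delta_j=(B-b_j)*\phi_h$ on $A_j$. By (14),

$$|\nabla^i\delta_j|\le Ch^{s-i}\quad\text{on }A_j,\qquad 0\le i\le k+1.\tag{15}$$

Moreover, $\delta_j$ vanishes at distance more than $h$ from $\partial A_j$. Only $O(R^d)$ cells contribute, so

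$$I_P(\delta)\le CmR^d\ell^{d-1}h^{2s+1}=CR^d\,m\ell^{2s+d}(J/\ell^s)^p=C(a/\rho_0)^pR^{d-pq}.$$

*Smoothness.* The source components have bounded norm by (15) and (F3). It remains to treat $\delta_0$.

We have $|\delta_0|\le1$, and in (D2) also $|\nabla\delta_0|\le Ca/L\le C$. On $A_j$, the derivatives of $\delta_0$ of order at least $q$ coincide with those of $\delta_j$. They therefore obey (15) on all of $\mathbf R^d$. If $k\ge q$, then (F3) finishes the proof.

Otherwise $k=q-1$, because $s>q-1$. For $|x-x'|\le h$, the bound $|\nabla^q\delta_0|\le Ch^{s-q}$ gives

$$|\nabla^k\delta_0(x)-\nabla^k\delta_0(x')|\le Ch^{s-q}|x-x'|\le C|x-x'|^{s-k}.$$

For $|x-x'|>h$, note that $\nabla^k\delta_0=(\nabla^kB)*\phi_h$. By (13), $|\nabla^k\delta_0-\nabla^kF|\le Ch^{s-k}$ everywhere. Since $\|F\|_{s,\mathbf R^d}\le C$,

$$|\nabla^k\delta_0(x)-\nabla^k\delta_0(x')|\le Ch^{s-k}+C|x-x'|^{s-k}\le C|x-x'|^{s-k}.\qquad\square$$
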